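# Density Learning by Normalized Lévy Random Fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A Lévy random field divided by its total mass is a prior for an unknown distribution. We ask whether an inhomogeneous field can carry enough spatial dependence for this prior to learn a density, with no kernel and no hyperprior. The answer depends on the loss. For every field without fixed atoms, the marginal likelihood of $n$ distinct observations is bounded by that of a single i.i.d. model. In cumulative logarithmic loss, therefore, none of these priors improves on a forecast that ignores the data. In total variation the answer is reversed. For any positive integers $d$ and $r$ we construct one pure-jump field on the $d$-dimensional cube whose predictive distribution converges at the minimax rate $n^{-\gamma/(2\gamma+d)}$ over every Hölder ball of smoothness $\gamma\le r$. The construction proves existence and is not meant for computation.

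## 1 Introduction and Overview

Under a Dirichlet process prior, an observation at $s$ makes $s$ itself more likely and does nothing for its neighbors. Wolpert and Ickstadt (1998) count negative correlation between disjoint sets and the lack of spatial correlation among that prior's defects. In their section 5.3 they propose to normalize more general Lévy random fields, whose jump distributions may change from place to place.

Inhomogeneity does create dependence. Split the space into sets $A$, $B$, $C$. Take a gamma field $X$ with total shape $1/\epsilon$ and scale $\epsilon$ on each of $A$ and $B$, and with shape and scale one on $C$. As $\epsilon\to0$ the normalized masses of $A$ and $B$ both tend to $1/(2+X(C))$, so their correlation tends to one.

How far can this go? The usual reason to want spatial dependence is to smooth. We therefore ask whether the predictive distribution of a normalized Lévy field, given a sample from an unknown density, can converge to that density in a strong sense. Discrete priors are generally regarded as unsuitable for modeling continuous distributions directly (Lijoi et al., 2026, §2.2), and the asymptotic results we know for inhomogeneous fields concern weak convergence (Zhang and Hu, 2023). We give two answers.

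* **In logarithmic loss, no.** For every field without fixed atoms and every $n$, one density $q_n$ fits all samples of $n$ distinct points at least as well as the prior does (Theorem 1). This determines exactly the minimax cumulative risk of these priors. It also shows that each of them retains the negative correlation of the Dirichlet process on some region.
* **In total variation, yes.** A suitable pure-jump field on the cube attains the minimax rate, with no logarithmic factor, simultaneously for all Hölder exponents up to any prescribed bound (Theorem 2).

Section 2 fixes notation and proves Theorem 1, and section 3 draws its consequences. Section 4 constructs the field of Theorem 2. Earlier work is reviewed in section 5, and section 6 concludes. The proofs for section 4 are completed in two appendices.

## 2 Normalized Fields and Samples Without Ties

### 2.1 *Normalized Lévy Fields*

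Let $\Pi$ be a nonatomic probability measure on a Borel set $\mathcal S$ in Euclidean space. Densities are taken with respect to $\Pi$. We identify a density $f$ with its distribution, write $f(A)\equiv\int_Af\,d\Pi$, and set $\|P-Q\|_{TV}\equiv\sup_A|P(A)-Q(A)|$.

A *Lévy field without fixed atoms* is a random measure

$$X(ds)=\eta(s)\Pi(ds)+\sum_j v_j\,\delta_{\sigma_j}(ds).$$

Here the drift $\eta\ge0$ is integrable, and the pairs $(v_j,\sigma_j)$ form a Poisson process on $(0,\infty)\times\mathcal S$ whose mean measure $\nu(du\,ds)=\nu_s(du)\Pi(ds)$ satisfies $\iint(1\wedge u)\,\nu(du\,ds)<\infty$. When $\nu_s(du)=\nu(u,s)\,du$ we call $\nu(u,s)$ the Lévy density.

All fields below are of this kind and have total mass $T\equiv X(\mathcal S)>0$ almost surely. The *normalized field* is $\mathcal D\equiv X/T$, also known as a normalized random measure with independent increments (Regazzini et al., 2003).

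### 2.2 *Marginal and Predictive Densities*

Given $\mathcal D$, let $Y_1,Y_2,\dots$ be independent draws from $\mathcal D$. Set $\mu_s(du)\equiv\eta(s)\delta_0(du)+u\,\nu_s(du)$. The law of $(Y_1,\dots,Y_n)$, restricted to samples without ties, has the $\Pi^n$-density

$$L_n(y)=\int\mathrm E\big[(T+u_1+\dots+u_n)^{-n}\big]\prod_{i\le n}\mu_{y_i}(du_i).\tag{1}$$

This is a standard computation (compare James et al., 2009). It uses the multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4): for a Poisson process $\Xi$ with mean measure $\nu$ and any measurable $h\ge0$, the sum of $h(x_1,\dots,x_k,\Xi)$ over $k$-tuples of distinct points has expectation $\int\mathrm E\,h(x_1,\dots,x_k,\Xi+\sum\delta_{x_i})\,\nu^k(dx)$. Split each factor of $T^{-n}X(dy_1)\cdots X(dy_n)$ into its drift and jump parts. Since $\Pi$ is nonatomic, distinct jumps have distinct locations, and applying the equation to each term gives (1).

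The predictive distribution is $\hat P_n\equiv\mathrm E[\mathcal D\mid Y_1,\dots,Y_n]$. For almost every $y$ with $L_n(y)>0$ it consists of atoms at the $y_i$ and a continuous part with density

$$\hat f_n(s)=L_{n+1}(y,s)/L_n(y),\tag{2}$$

where $L_0\equiv1$. We study this rule when the data are in fact i.i.d. from a density $f$, and write $\mathrm E_f$ for the corresponding expectation.

### 2.3 *The Key Idea*

The observations in (1) interact only through the total mass $T$. Infinite divisibility lets us give each of them an independent share of it.

**Theorem 1** *Let $X$ be a Lévy field without fixed atoms, with $T>0$ almost surely, and let $n\ge1$. Let $q_n$ be the density of the mean of the normalized field with drift $\eta/n$ and Lévy measure $\nu/n$. Then for almost every $y$,*

$$L_n(y_1,\dots,y_n)\le\prod_{i\le n}q_n(y_i).$$

*Proof.* In distribution $T=T_1+\dots+T_n$, where the $T_i$ are the total masses of independent fields with drift $\eta/n$ and Lévy measure $\nu/n$. They are almost surely positive, because $\Pr[T_1=0]^n=\Pr[T=0]=0$. Applying (1) to one observation from such a field gives

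$$q_n(s)=\frac1n\int\mathrm E\big[(T_1+u)^{-1}\big]\,\mu_s(du).$$

By the inequality of arithmetic and geometric means,

$$\Big(\sum_{i\le n}(T_i+u_i)\Big)^{-n}\le\prod_{i\le n}\frac1{n\,(T_i+u_i)}.$$

The factors on the right are independent. Take expectations and integrate against $\prod\mu_{y_i}(du_i)$. $\square$

The bound cannot be improved by any constant factor. The Dirichlet process with parameter measure $\alpha\,q(s)\Pi(ds)$ has $q_n=q$ and $L_n(y)=\prod_{i\le n}\alpha q(y_i)/(\alpha+i-1)$, which approaches the bound as $\alpha\to\infty$.

## 3 Logarithmic Loss and Spatial Correlation

### 3.1 *Logarithmic Loss*

The Kullback–Leibler divergence of the predictive distribution from the truth is $\mathrm{KL}(f\|\hat P_i)=\int f\log(f/\hat f_i)\,d\Pi$. The cumulative risk per observation is

$$\mathcal R_n(f,X)\equiv\frac1n\sum_{i=0}^{n-1}\mathrm E_f\,\mathrm{KL}(f\|\hat P_i).$$

We put $\hat f_i\equiv0$ where $L_i=0$. This convention does not affect the risk, since if $L_i=0$ has positive probability under $f$ then an earlier term is already infinite.

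**Corollary 1** *For every field as in Theorem 1, every density $f$ and every $n$, we have $\mathcal R_n(f,X)\ge\mathrm{KL}(f\|q_n)$. Hence, for every family $\mathcal F$ of densities,*

$$\inf_X\ \sup_{f\in\mathcal F}\ \mathcal R_n(f,X)=\inf_q\ \sup_{f\in\mathcal F}\ \mathrm{KL}(f\|q),$$

*where $q$ ranges over probability densities. Also, for any two densities,*

$$\max_{j=1,2}\ \mathcal R_n(f_j,X)\ge\tfrac12\|f_1-f_2\|_{TV}^2 .$$

*Proof.* We may assume that the risk is finite. By (2) the sum telescopes, so Theorem 1 gives

$$n\mathcal R_n(f,X)=\mathrm E_f\log\frac{\prod_if(Y_i)}{L_n(Y)}\ge n\,\mathrm{KL}(f\|q_n).$$

Conversely, the Dirichlet process of section 2.3 has risk $\mathrm{KL}(f\|q)+n^{-1}\sum_{i<n}\log(1+i/\alpha)$, and we may let $\alpha\to\infty$. Finally, one of $f_1,f_2$ is at distance at least $\frac12\|f_1-f_2\|_{TV}$ from $q_n$, and Pinsker's inequality gives the last claim. $\square$

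The minimax risk does not depend on $n$. By this criterion the whole class of inhomogeneous fields is no better than the class of Dirichlet processes.

### 3.2 *Spatial Correlation*

The case $n=2$ limits the positive correlation seen in the introduction.

**Corollary 2** *For every field as in Theorem 1 and all disjoint Borel sets $A,B$,*

$$\mathrm E[\mathcal D(A)\mathcal D(B)]\le q_2(A)\,q_2(B).$$

*Moreover:*

*(a) There is a set $\mathcal N$ with $\mathrm E\,\mathcal D(\mathcal N)>0$ such that $\mathrm{Cov}(\mathcal D(A),\mathcal D(B))\le0$ for all disjoint $A,B\subset\mathcal N$.*

*(b) If $\mathcal S$ is a torus, $\Pi$ is uniform, and the first two moment measures of $\mathcal D$ are translation invariant, then the covariance is nonpositive for all disjoint $A,B\subset\mathcal S$.*

*Proof.* We have $\mathrm E\,\mathcal D(A)=L_1(A)$ and, for disjoint sets, $\mathrm E[\mathcal D(A)\mathcal D(B)]=\int_{A\times B}L_2\,d\Pi^2$. The first assertion follows from Theorem 1.

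For (a) take $\mathcal N\equiv\{q_2\le L_1\}$. If $L_1(\mathcal N)$ were zero, we would have $1=L_1(\mathcal N^c)<q_2(\mathcal N^c)\le1$.

In (b), $L_1=1$ and $L_2(s,s')=k(s-s')$ almost everywhere, for some function $k$. For almost every $x$, Theorem 1 and the Cauchy–Schwarz inequality give

$$k(x)^{1/2}\le\int\big[q_2(s+x)\,q_2(s)\big]^{1/2}\,\Pi(ds)\le1.\qquad\square$$

## 4 Inhomogeneous Fields that Learn in Total Variation

Logarithmic loss severely punishes a forecast that nearly vanishes on a small set, while total variation hardly notices. This difference is enough to reverse the conclusion of section 3.1.

Let $\mathcal H(\gamma,R)$ be the set of probability densities on $[0,1)^d$ whose partial derivatives of order at most $k\equiv\lceil\gamma\rceil-1$ are bounded by $R$, and whose derivatives of order $k$ are Hölder continuous with exponent $\gamma-k$ and constant $R$. The densities need not be bounded away from zero.

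**Theorem 2** *Let $d$ and $r$ be positive integers and let $\Pi$ be Lebesgue measure on $\mathcal S=[0,1)^d$. There is a Lévy field with a Lévy density, no drift and no fixed atoms, such that $L_n>0$ almost everywhere for every $n$ and*

$$\sup_{f\in\mathcal H(\gamma,R)}\mathrm E_f\|\hat P_n-f\|_{TV}\le C\,n^{-\gamma/(2\gamma+d)}$$

*for all $n\ge1$, $0<\gamma\le r$ and $R\ge1$. The field depends only on $d$ and $r$, and $C$ depends only on $d,r,\gamma,R$.*

For $R>1$ no estimator of any kind has a faster rate (see Devroye and Györfi, 1985; Yang and Barron, 1999). Since $L_n>0$, the predictive distribution is uniquely defined almost surely under every $f$, so the theorem does not depend on a choice of conditional distributions.

The construction has three steps. The first two work on any space $(\mathcal S,\Pi)$ as in section 2.1.

### 4.1 *Fields that Search a List*

Let $G_1\supset G_2\supset\cdots$ be Borel sets with $\Pi(G_1)<1$ and $\Pi(G_m)\to0$. A *staged list* is a sequence of probability densities $p_1,p_2,\dots$, with the indices divided into consecutive nonempty finite stages $I_1,I_2,\dots$, such that:

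* each $p_k$ is bounded, and is bounded away from zero on $A_k\equiv\{p_k>0\}$;
* $A_k\subset\mathcal S\setminus G_m$ for $k\in I_m$, with equality for the last $k$ in $I_m$.

For a sample $y$ set

$$\kappa(y)\equiv\min\{k:\text{every }y_i\in A_k\},\qquad M(y)\equiv\min\{m:\text{no }y_i\in G_m\}.$$

Both are finite almost everywhere, and $\kappa(y)\in I_{M(y)}$. Thus $p_{\kappa(y)}$ is the first density on the list that the data have not refuted, as in Gold's (1967) identification by enumeration.

**Theorem 3** *For every staged list there are positive numbers $\lambda_k,\beta_k$ such that the driftless field with Lévy density*

$$\nu(u,s)=\sum_k\lambda_k\,p_k(s)\,\beta_k^{-1}1_{[\beta_k,2\beta_k]}(u)\tag{3}$$

*has $0<T<\infty$ almost surely and $L_n>0$ almost everywhere for every $n$, and satisfies*

$$\|\hat P_n-p_{\kappa(y)}\|_{TV}\le3\cdot4^{-M(y)}$$

*for almost every $y\in\mathcal S^n$ with $n\le4^{M(y)}$.*

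The proof is in Appendix 1. The field (3) is a sum of compound Poisson fields on widely separated scales, and after normalization the first nonempty one dominates. Each is very unlikely to be empty, so the posterior passes over it only when the data force it to.

### 4.2 *From Queries to Lists*

A *query rule* is a finite binary tree. Each internal node names a Borel set and asks whether it is *empty*, meaning free of observations. Each leaf carries a positive Borel function $w$, bounded and bounded away from zero. The *hole* $H$ of a leaf is the union of the sets declared empty on the path to it.

Suppose a query rule is given for each $m$. Form stage $m$ by listing the leaves of rule $m$ in depth-first order, always taking the "empty" branch first. Give each leaf the density proportional to $w\,1_{\mathcal S\setminus(H\cup G_m)}$, and omit the leaf if this function vanishes almost everywhere.

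**Lemma 1** *This is a staged list. For almost every $y$, the density $p_{\kappa(y)}$ belongs to the leaf reached by applying rule $M(y)$ to $y$.*

*Proof.* No set is declared empty on the path to the last leaf of a rule, so the conditions on a staged list hold. The hole of the leaf actually reached contains no observation. Any earlier leaf branches off at a node where it answers "empty" and the true answer is "not empty", so its hole contains an observation. Finally, rule $M(y)$ can reach an omitted leaf only if $y_1$ lies in one of countably many null sets. $\square$

This is the representation of a decision tree as a monotone term decision list (compare Guijarro et al., 2001). Together with Theorem 3 it shows that a Lévy prior can imitate any query rule, at the price of removing the hole from its forecast. The answer "not empty" costs nothing.

### 4.3 *Counting with Small Holes*

It remains to estimate a density by queries while keeping the hole small. From now on $\mathcal S=[0,1)^d$.

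At level $l\ge0$, divide the cube into *blocks* of side $2^{-l}$ and into $J_l\equiv(r2^l)^d$ *bins* of side $2^{-l}/r$. Let $\mathcal B_l$ be the family of nonempty unions of these bins, and put $\|g\|_{(l)}\equiv\sum_b|\int_bg|$, summed over the bins. Let $V_l$ be the space of functions that are, on each block, polynomials of degree less than $r$ in each variable. These spaces increase with $l$.

A polynomial in one variable of degree less than $r$ vanishes if its integrals over $r$ disjoint intervals do. Taking tensor products, exactly one element of $V_l$ has any prescribed bin integrals. By equivalence of norms on one block and scaling, there is $c_0=c_0(d,r)\ge1$ with

$$\|v\|_1\le c_0\|v\|_{(l)}\qquad(v\in V_l,\ l\ge0).\tag{4}$$

Set $c_1\equiv15c_0+14$.

Fix a stage $m$ and call the bins of level $4^m$ *cells*. Choose countably many Borel functions on $\mathcal S$ that are independent standard exponential variables under the uniform distribution on each cell. They can be built by splitting the binary digits of a point's position within its cell.

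A *counter* for a union of cells $B$, with rate $0<a\le1$, uses its own sequence $\omega_1,\omega_2,\dots$ of these functions. Put $H_k\equiv\{s\in B:\omega_k(s)<a\}$ and

$$K\equiv\min\{k:H_k\text{ is empty}\}\wedge\lceil\exp(4^m)\rceil,\qquad\hat N\equiv a^{-1}\log K.$$

The value $\hat N$ estimates the number of observations in $B$, in the spirit of the probabilistic counting of Flajolet and Martin (1985). We use counters in two ways.

* To *read* a counter, query $H_1,H_2,\dots$ until $K$ is determined. At most one $H_k$ joins the hole.
* To *test* whether $\hat N\le x$, do the same but query only indices $k\le e^{ax}$. A successful test adds at most one $H_k$ to the hole, and a failed test adds nothing.

Reading $J$ bins makes a hole of mass about $a$ and causes a total error of about $J/(na)$ in the bin frequencies. At $a=\sqrt{J/n}$ both are of the order of the sampling error, which is why no rate is lost. To choose $J$ we follow the idea of Lepski (1990), using one-sided tests so that finer levels can be inspected free of charge.

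**Algorithm (query rule $m$):**

* For $j=0,1,\dots,m+1$, test whether $\hat N\le4^j$, using a counter for $\mathcal S$ with rate $2^{-j}$. Stop at the first success and set $t\equiv4^j$. If there is no success, or if $t<J_0$, return $w\equiv1$.
* Put $a_l\equiv\sqrt{J_l/t}$ and $\rho_l\equiv\sqrt{tJ_l}$, and let $\bar l$ be the last level with $J_l\le t$. For $l\le\bar l$, give each $B\in\mathcal B_l$ a counter $\hat N_l(B)$ with rate $a_l$. To *refit at level $l$*, read $\hat N_l(b)$ for every bin $b$ and let $v$ be the element of $V_l$ with these bin integrals.
* Refit at level $0$.
* For $l=1,\dots,\bar l$, go through the sets $B\in\mathcal B_l$, testing whether $\hat N_l(B)\le\int_Bv-c_1\rho_l$. At the first success, refit at level $l$ and pass to the next level. If there is no success, keep $v$.
* Return $w\equiv1+\max(v,0)$.

Since $\bar l\le2m+2\le4^m$, every set $B$ used is a union of cells. The number of queries is bounded, so this is a query rule. The field of Theorem 2 is obtained by applying Lemma 1 and Theorem 3 to these rules, with

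$$G_m\equiv\bigcup_{l>m}\{s:\text{the fractional part of }2^ls_1\text{ is less than }2^{-l}\},\tag{5}$$

for which $\Pi(G_m)\le2^{-m}$. Its risk is bounded in Appendix 2.

## 5 Comparisons with Other Results

### 5.1 *Homogeneous Fields*

Under a Dirichlet process with nonatomic base measure, the distinct observations are i.i.d. from the prior mean (Korwar and Hollander, 1973). This underlies the poor behavior of its Bayes factors on data without ties (Carota and Parmigiani, 1996). The same property holds for all homogeneous normalized fields, whose covariances are also known (James et al., 2006). For them $L_n$ is a constant multiple of a product density $\prod q(y_i)$, and Theorem 1 is immediate. For inhomogeneous fields $L_n$ need not factor, and Theorem 1 shows that the upper bound survives.

A homogeneous field has $\hat f_n\le q$, so $\|\hat P_n-f\|_{TV}\ge\|q-f\|_{TV}$ for every $n$. Inhomogeneity is therefore essential to Theorem 2.

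### 5.2 *Weak Consistency*

Weak limits of posteriors have been studied for species sampling priors by Jang et al. (2010) and for Gibbs-type priors by De Blasi et al. (2013). The closest work is that of Zhang and Hu (2023, Theorem 5), who allow inhomogeneous fields satisfying a monotonicity assumption. For continuous data their limit is a mixture of the truth and a fixed base measure, so consistency requires the weight on that measure to vanish, unless it happens to be the truth.

In such results the truth is recovered through the atoms at the observations, which are singular to $f$. Theorem 2 uses the opposite mechanism. The predictive weight on the observed points tends to zero, and the continuous part does all the learning.

### 5.3 *Kernel Mixtures*

The standard way to obtain a density from a discrete prior is to convolve it with a kernel (Lo, 1984). With a prior on the bandwidth, such mixtures attain adaptive minimax rates up to logarithmic factors (Scricciolo, 2012; Shen et al., 2013). Those results concern contraction of the whole posterior, for priors that can be used in practice.

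Theorem 2 needs no kernel and has no logarithmic factor, but it concerns only the predictive distribution. This restriction is necessary: draws from the posterior of a pure-jump field are discrete, and so lie at total variation distance one from $f$.

## 6 Conclusions

Without fixed atoms, no choice of Lévy measure lets a normalized field learn even two different densities in cumulative logarithmic loss, or removes negative correlation everywhere. In total variation, on the other hand, neither discreteness nor independent increments prevents the optimal adaptive rate.

The field that achieves this is artificial, with extremely large rates $\lambda_k$ and very irregular dependence on location. We make no such claim for the gamma, stable or beta families. We also do not know whether one field can be consistent in total variation at every density, with no smoothness assumption.

## Appendix 1: Proof of Theorem 3

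**Choice of constants.** For $k\in I_m$ put $n_k\equiv4^m$, and let $k^*$ be the last index in $I_m$. Choose numbers $b_k\ge1$, nondecreasing and constant on each stage, with $1/b_k\le p_k\le b_k$ on $A_k$. Choose $\lambda_k\ge1$ so large that

$$e^{-\lambda_k}\,b_{k+1}^{2n_{k+1}}\le\frac{2^{-k-1}}{n_{k+1}},\qquad\mathrm E\Big[1\wedge\frac{(n_k+1)^2}{Z_k}\Big]\le\frac1{n_k},\tag{6}$$

where $Z_k$ is Poisson with mean $\lambda_k$ and the bracket equals one when $Z_k=0$. Put $\Lambda_k\equiv\lambda_1+\dots+\lambda_k$ and $\Lambda_0\equiv0$.

Set $\beta_1\equiv1$. For $j\ge2$ choose $\beta_j$ so small that $\theta_j\equiv2\lambda_j\beta_j/\beta_{j-1}$ satisfies

$$n_j\,\theta_j\,b_j^{2n_j}\,e^{\Lambda_{j^*}}\le\frac{2^{-j}}{n_j}.\tag{7}$$

Then the $\beta_j$ decrease, $\sum\lambda_j\beta_j<\infty$ and $\sum\lambda_j=\infty$. Thus (3) is a Lévy density and $0<T<\infty$ almost surely.

**The marginal density.** The field is a sum of independent fields $X_k$. The field $X_k$ has $Z_k$ atoms, with sizes uniform on $[\beta_k,2\beta_k]$ and locations drawn from $p_k$, all independently. Each draw $Y_i$ selects an atom. Let its *label* $j_i$ be the index of the field containing that atom. The selection depends only on the sizes, so

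$$L_n(y)=\mathrm E\Big[1\{\text{the }n\text{ selected atoms are distinct}\}\prod_{i\le n}p_{j_i}(y_i)\Big].\tag{8}$$

Selecting $n$ distinct atoms of any given $X_k$ has positive probability. Hence $L_n(y)>0$ whenever $\kappa(y)<\infty$.

Let $F\equiv\min\{k:Z_k\ge1\}$, so that $\Pr[F\ge k]=e^{-\Lambda_{k-1}}$ and every label is at least $F$. If $F<j$ then $T\ge\beta_{j-1}$. Since $\mathrm E\,X_j(\mathcal S)\le2\lambda_j\beta_j$,

$$\Pr[j_i=j\mid X_1,\dots,X_{j-1}]\le\theta_j\quad\text{on }\{F<j\}.\tag{9}$$

Now fix $y$ with $k\equiv\kappa(y)\in I_m$ and $n\le4^m$. Write $\delta\equiv4^{-m}$ and

$$L^*\equiv e^{-\Lambda_{k-1}}\prod_ip_k(y_i)\ \ge\ e^{-\Lambda_{k-1}}b_k^{-n}.$$

**Upper bound for $L_n$.** Split (8) according to the largest label $j$ and whether $F=j$ or $F<j$.

If $F=j$, all labels equal $j$ and the contribution is at most $e^{-\Lambda_{j-1}}\prod_ip_j(y_i)$. This is zero for $j<k$ and equals $L^*$ for $j=k$. For $j>k$, by (6), it is at most

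$$L^*e^{-\lambda_{j-1}}b_j^{2n_j}\le L^*2^{-j}\delta.$$

If $F<j$, the contribution vanishes unless $j$ lies in stage $m$ or later. Indeed, when $m\ge2$ some $y_i$ lies in $G_{m-1}$, where all densities of earlier stages vanish. For the remaining $j$ we have $j^*\ge k$, $b_j\ge b_k$ and $n_j\ge4^m$. By (9) and (7) the contribution is at most

$$n\theta_jb_j^n\le L^*n_j\theta_jb_j^{2n_j}e^{\Lambda_{j^*}}\le L^*2^{-j}\delta.$$

Both kinds of error term have $j\ge2$. Summing them gives $L_n(y)\le(1+\delta)L^*$.

**Lower bound for $L_{n+1}$.** Condition on $F\ge k$, which leaves the law of $X_k,X_{k+1},\dots$ unchanged, and on $Z_k=z\ge1$. By (9) and (7), the probability that one of $n+1$ draws has a label above $k$ is at most

$$(n+1)\sum_{j>k}\theta_j\le\frac2\delta\sum_{j\ge2}2^{-j}\delta^2=\delta.$$

Each atom of $X_k$ has normalized mass at most $2/z$, so the probability that two draws select the same atom of $X_k$ is at most $(n+1)^2/z$. Average over $Z_k$ using (6), which also accounts for $Z_k=0$. Given $F\ge k$, the draws select $n+1$ distinct atoms of $X_k$ with probability at least $1-2\delta$. By (8),

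$$L_{n+1}(y,s)\ge(1-2\delta)L^*p_k(s).$$

The two bounds and (2) give $\hat f_n\ge(1-3\delta)p_k$. Since $\hat P_n$ and $p_k$ both have mass one, $\|\hat P_n-p_k\|_{TV}\le3\delta$. $\square$

## Appendix 2: Proof of Theorem 2

Fix $f\in\mathcal H(\gamma,R)$ with $\gamma\le r$. Below, $C$ and $c$ are positive constants that depend only on $d,r,\gamma,R$ and may change from line to line. Note that $|f(s)-f(s')|\le C|s-s'|^{\gamma\wedge1}$.

Let $w$ and $H$ be the output and the hole when rule $m$ is applied to the sample, and put

$$\varepsilon_m\equiv1\wedge\big(\|w/n-f\|_1+f(H)\big).$$

Steps 1 to 5 prove that

$$\mathrm E_f\,\varepsilon_m^2\le C\,n^{-2\gamma/(2\gamma+d)}\qquad\text{whenever }n\le4^m.\tag{10}$$

**Step 1: the counters.** Let $\bar f$ be obtained by averaging $f$ over each cell. Then

$$n\|f-\bar f\|_1\le C4^m2^{-4^m(\gamma\wedge1)}\le C4^{-m}\le C/n.$$

Sampling from $\bar f$ instead of $f$ therefore changes $\mathrm E\,\varepsilon_m^2$ by at most $C/n$. We sample from $\bar f$ through Step 5.

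Condition on the cells containing the observations. All values $\omega(Y_i)$ are then independent standard exponentials, so different counters are independent. If $B$ contains $N(B)$ observations, the first empty index of a counter for $B$ is geometric with mean $e^{aN(B)}\le\exp(4^m)$.

Put $\zeta\equiv a(\hat N-N(B))=\log K-aN(B)$. For $x>0$, a union bound gives $\Pr[\zeta\le-x]\le e^{-x}$, and Markov's inequality gives $\Pr[\zeta\ge x]\le e^{-x}$. The truncation of $K$ lies at or above the mean and spoils neither bound. Thus, conditionally on the cells,

$$\Pr[|\zeta|\ge x]\le2e^{-x},\qquad\mathrm E\,e^{|\zeta|/2}\le3.\tag{11}$$

Each set queried by this counter has $\bar f(H_k)\le af(B)$.

**Step 2: the value of $t$.** Consider the first item of the algorithm. A success with $4^j\le n/2$ requires $\zeta\le-2^{-j}n/2\le-\sqrt{n/2}$, and there are at most $n$ such $j$. The least $j$ with $4^j\ge2n$ satisfies $j\le m+1$ and $4^j<8n$, and a failure there requires $\zeta>2^j/2\ge\sqrt{n/2}$. Hence

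$$n/2<t<8n$$

except with probability at most $(n+1)e^{-\sqrt{n/2}}\le C/n$.

At most two powers of four lie in this range. It suffices to analyze the rest of the algorithm with each of them as a fixed value of $t$, without conditioning, and add the two bounds. If $t<J_0$ then $n<2J_0$ and (10) is trivial, so assume $t\ge J_0$.

**Step 3: the noise.** For $l\le\bar l$ define

$$\Delta_l\equiv\max_{B\in\mathcal B_l}|\hat N_l(B)-nf(B)|+\sum_b|\hat N_l(b)-nf(b)|,$$

$$S_l\equiv\max_{B\in\mathcal B_l}\big(N(B)-nf(B)\big)=\tfrac12\sum_b|N(b)-nf(b)|.$$

Writing $\zeta_B$ for the error variable of $\hat N_l(B)$, we have

$$\Delta_l\le a_l^{-1}\Big(\max_B|\zeta_B|+\sum_b|\zeta_b|\Big)+3S_l.$$

Let $J=J_l$ and $x\ge0$. From (11), conditional independence, and Hoeffding's inequality with $t>n/2$,

$$\begin{aligned}
\Pr\big[\max_B|\zeta_B|>(2+x)J\big]&\le2^{J+1}e^{-(2+x)J},\\
\Pr\big[\textstyle\sum_b|\zeta_b|>2(2+x)J\big]&\le3^Je^{-(2+x)J},\\
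\Pr\big[S_l>(2+x)\rho_l\big]&\le2^Je^{-(2+x)^2J}.
\end{aligned}$$

Each right side is at most $e^{-xJ}$. Since $J_l/a_l=\rho_l$, we get $\Pr[\Delta_l>(12+6x)\rho_l]\le3e^{-xJ_l}$. Therefore $W\equiv\max_{l\le\bar l}(\Delta_l-12\rho_l)^+$ satisfies

$$\mathrm E\,W^2\le\sum_l216\,\rho_l^2/J_l^2\le432\,t.\tag{12}$$

**Step 4: a reference level.** Let $l_0$ be the least level for which some $g\in V_l$ has $\|nf-g\|_1\le\rho_l$. Every later level has the same property. Taylor's theorem on each block approximates $f$ within $C2^{-l\gamma}$ by an element of $V_l$. Hence $2^{l_0}\le Cn^{1/(2\gamma+d)}$ and

$$\rho_{l_0}/n\le Cn^{-\gamma/(2\gamma+d)}.\tag{13}$$

Applying (4) to $v-g$ shows that, for $l\ge l_0$ and $v\in V_l$,

$$\|v-nf\|_{(l)}\le x\rho_l\quad\text{implies}\quad\|v-nf\|_1\le c_0(x+2)\rho_l.\tag{14}$$

Let $\ell$ be the least level $l\ge l_0$ with $\rho_l\ge W$. Then

$$\rho_\ell\le\rho_{l_0}+2^{d/2}W,\qquad\Delta_l\le13\rho_{\max(l,\ell)}\quad(l\le\bar l).\tag{15}$$

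**Step 5: the error of one rule.** We claim that $\varepsilon_m\le C\rho_\ell/n$. If $\ell>\bar l$ then $\rho_\ell>t>n/2$ and the claim is trivial, so suppose $\ell\le\bar l$.

By (14) and (15), a refit at a level $l\ge\ell$ leaves $\|v-nf\|_1\le15c_0\rho_l$. By (15), a test at a level $l\ge\ell$ can succeed only if the current $v$ satisfies

$$\|v-nf\|_1\ge(c_1-13)\rho_l=(15c_0+1)\rho_l.\tag{16}$$

So any refit at a level $l\ge\ell$ is the last one.

Suppose there is no refit at level $\ell$. Then the current $v$ comes from a refit at a lower level, so $v\in V_\ell$ and $|\int(v-nf)|\le13\rho_\ell$. All tests at level $\ell$ failed, so $\int_B(v-nf)\le(c_1+13)\rho_\ell$ for every $B\in\mathcal B_\ell$. Using $|x|=2x^+-x$ bin by bin gives $\|v-nf\|_{(\ell)}\le(2c_1+39)\rho_\ell$. By (14),

$$\|v-nf\|_1\le c_2\rho_\ell,\qquad c_2\equiv c_0(2c_1+41).$$

By (16), a later refit can then occur only at a level with $\rho_l\le c_2\rho_\ell$.

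In all cases, every refit is at a level with $\rho_l\le c_2\rho_\ell$, and the final $v$ has $\|v-nf\|_1\le15c_0c_2\rho_\ell$. Thus

$$\|w/n-f\|_1\le(1+\|v-nf\|_1)/n\le C\rho_\ell/n.$$

It remains to bound the hole. Finding $t$ contributes $\bar f$-mass at most $t^{-1/2}\le\rho_\ell/t$. A level without a refit contributes nothing. A level with a refit contributes at most $a_l$ for the successful test and $a_l$ for all the readings together. Since $a_l=\rho_l/t$ grows geometrically, $\bar f(H)\le C\rho_\ell/n$. The same bound holds for $f(H)$, because $\|f-\bar f\|_1\le C/n$.

This proves the claim, and (10) follows from (12), (13) and (15).

**Step 6: the choice of stage.** We return to sampling from $f$. Since $f\ge1$ somewhere, $f\ge1/2$ on a dyadic cube of side $2^{-m_0}$, where $m_0$ depends only on $d,\gamma,R$. For $l\ge m_0$, the $l$th set in (5) fills a fraction $2^{-l}$ of that cube. Taking $l=m+m_0+1$ for the lower bound, we obtain

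$$c2^{-m}\le f(G_m)\le R2^{-m}.$$

It follows that $\Pr[M\le m]\le\exp(-cn2^{-m})$ and $\Pr[M\ge m]\le Cn2^{-m}$. Use the first bound when $2^m\le n$ and the second otherwise. This gives

$$\Pr[4^M<n]\le e^{-c\sqrt n},\qquad\sum_m\Pr[M=m]^{1/2}\le C.\tag{17}$$

By Lemma 1, $p_\kappa$ is the normalization of $\tilde w\equiv(w/n)1_{\mathcal S\setminus(H\cup G_M)}$, where $w$ and $H$ come from rule $M$. Since $\|p_\kappa-\tilde w\|_1=|1-\int\tilde w|\le\|\tilde w-f\|_1$,

$$\|p_\kappa-f\|_{TV}\le1\wedge\|\tilde w-f\|_1\le\varepsilon_M+f(G_M).$$

On the event $4^M\ge n$ we have $f(G_M)\le R/\sqrt n$, and Theorem 3 gives $\|\hat P_n-p_\kappa\|_{TV}\le3/n$. By the Cauchy–Schwarz inequality,

$$\mathrm E_f\|\hat P_n-f\|_{TV}\le\Pr[4^M<n]+\frac3n+\frac R{\sqrt n}+\sum_{m:\,4^m\ge n}\Pr[M=m]^{1/2}\big(\mathrm E_f\,\varepsilon_m^2\big)^{1/2}.$$

By (10) and (17) this is at most $Cn^{-\gamma/(2\gamma+d)}$. The other assertions of the theorem are part of Theorem 3. $\square$
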